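# Optimism with a Random Prior: Bayesian Optimistic Optimization Matches Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimism and posterior sampling are the two standard ways to explore in model-based reinforcement learning (RL). Analyses of optimism transfer to posterior sampling, but not conversely: on simple model classes, posterior sampling learns quickly while optimism suffers linear regret. This paper shows that the prior in Bayesian optimistic optimization (BOO), proposed by Wu, Li, Zhang and Yu, can close this gap. We draw the prior at random once, and retain the current model while it nearly maximizes the BOO objective. If posterior sampling has Bayesian regret at most $\sqrt{\Gamma t}$ in $t$ episodes for every prior on a class of $N$ models, then BOO has frequentist regret $\tilde O(\sqrt{\Gamma K\log N})$ in $K$ episodes at every model. No eluder dimension or other structure is assumed. The same bound holds when $\Gamma$ is the decoupling coefficient. We also give a data-driven rule for the scaling parameter of BOO, which attains this bound without knowing $\Gamma$ and has regret polylogarithmic in $K$ on instances with a gap.

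## 1 Introduction

An RL agent has to collect rewards in an environment that it is still learning about. Model-based agents usually select one plausible model per episode and execute its optimal policy. Optimism in the face of uncertainty (OFU) selects the plausible model that promises most. Posterior sampling for reinforcement learning (PSRL) selects a random one [3].

The known comparison between these rules runs in one direction. A confidence-set analysis of OFU also bounds the Bayesian regret of PSRL [4, 5]. PSRL admits other analyses, based on the information ratio [6] or the decoupling coefficient [15], which consider only models drawn independently from a distribution. General analyses of optimism must instead control worst-case *sequences* of models, through the eluder dimension [7] or its relatives. The difference is real, since an optimist can be led through a long chain of models in the least informative order.

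Wu et al. [1] proposed BOO, which maximizes the value plus $\lambda$ times the log-posterior density. The prior distinguishes it from reward-biased maximum likelihood [2], but enters their eluder-based analysis only as a bounded error term. They also ask how to adapt $\lambda$ to the instance.

We show that the prior can remove the need for an eluder-type condition altogether. Our contributions are as follows.

- We prove that BOO with a random prior and a warm start spends little time on any set of models of small *capacity*, a quantity defined by two independent draws (Theorem 4.2).
- We deduce that worst-prior Bayesian guarantees for PSRL, and bounds on the decoupling coefficient, give high-probability frequentist guarantees for BOO (Theorem 4.4). With the uniform prior this is false (Proposition 4.1).
- We give an instance-dependent rule for $\lambda$. On every finite class, its regret is $\tilde O((\mathrm{BR}(K)+\sqrt K)\log N)$, where $\mathrm{BR}(K)$ is the worst-prior Bayesian regret of PSRL. It also attains the square-root and gap-dependent bounds without tuning (Theorem 5.1).

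## 2 Preliminaries

This section fixes the setting and the two exploration rules.

### 2.1 Reinforcement Learning in Markov Decision Processes

Let $\mathcal M$ be a known class of $N\ge2$ finite-horizon Markov decision processes (MDPs). They share arbitrary state and action spaces and an initial state $s_1$. The total reward of an episode lies in $[0,1]$. The law of an episode under policy $\pi$ in model $M$ is $P_M^\pi$, and its expected total reward is $V^{\pi,M}$. For each $M$, fix an optimal policy $\pi_M$ and put $v(M)=V^{\pi_M,M}$.

The true model is $M^*\in\mathcal M$. In episode $k$, the agent uses the history $\mathcal H_k$ to select $M_k$, and executes $\pi_{M_k}$. Define the suboptimality and the overestimate of a model by
$$\Delta(M)=v(M^*)-V^{\pi_M,M^*},\qquad e(M)=v(M)-V^{\pi_M,M^*}.$$
Then $\mathrm{Regret}(K)=\sum_{k\le K}\Delta(M_k)$. For a failure probability $\delta\in(0,1)$, set
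$$\ell=\log(12K^5/\delta)>2,\qquad L=\log N+\ell .$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\ell$. Neither hides powers of $\log N$.

### 2.2 Optimism and Posterior Sampling

Given a prior $\rho$ and a scaling parameter $\lambda>0$, BOO [1] selects a maximizer of
$$J_k(M)=v(M)+\lambda\big(\log\Pr(\mathcal H_k\mid M)+\log\rho(M)\big).\tag{1}$$
Ties are broken by a fixed order. PSRL instead draws $M_k$ from the posterior. We write $\mathrm{BR}(t)$ for the supremum, over priors $\mu$ on $\mathcal M$, of the expected regret in $t$ episodes when the environment is drawn from $\mu$ and PSRL uses $\mu$.

The evidence that the policy of $M'$ provides against $M$ is measured by the squared Hellinger distance
$$D(M,M')=1-\int\sqrt{\mathrm dP_M^{\pi_{M'}}\,\mathrm dP_{M^*}^{\pi_{M'}}}\in[0,1].$$
This kernel is not symmetric. For a distribution $\mu$ on $\mathcal M$, let $I(\mu)=\mathbb E\,D(M,M')$, where $M,M'$ are independent draws from $\mu$. The *decoupling coefficient* at $M^*$, in a trajectory-level form of [15, 16], is the least $d$ such that $\mathbb E_\mu e(M)\le\sqrt{d\,I(\mu)}$ for all $\mu$.

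## 3 Related Work

Adding the optimal value to the log-likelihood originates with Kumar and Becker [2]. The idea underlies BOO [1], Maximize to Explore [8] and optimistic world models [12]. Existing general guarantees for such objectives, and for confidence-set optimism [9], pass through sequential conditions. Examples are the eluder dimension [7], the sequential extrapolation coefficient [10] and the generalized eluder coefficient [11]. Threshold structure is a known cause of large eluder dimension [13], and a similar obstacle for optimism appears with directed feedback graphs [14]. Proposition 4.1 is an example of this known kind.

Feel-good Thompson sampling [15] and its model-based version [16] obtain frequentist bounds from decoupling, by drawing a fresh model from a value-tilted posterior in every round. Recent high-probability results [17] likewise distinguish a distributional coefficient from a sequential one. Bayesian bounds for posterior sampling that hold for all priors appear in [6, 18, 19]. Such bounds are the input to our main theorem.

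Information ratios and related quantities can also be turned into frequentist guarantees by algorithms that explicitly optimize a trade-off between regret and information [20–23]. Our result is that the optimistic objective (1) already suffices. To our knowledge, this is the first general guarantee for maximizing such an objective under a decoupling condition alone, or under a bound on the regret of PSRL alone. The change of measure in Lemma 4.3 follows the style of the lower bounds in [21].

Our prior comes from the Gumbel-max trick used in perturb-and-MAP sampling [24, 25]. Reusing a perturbation is familiar from follow-the-perturbed-leader [26] and randomized prior functions [27]. In [26], the losses do not depend on the perturbation. Here the perturbation determines which data are collected, which is the main difficulty. Lemma B.1 is a discrete form of the stopping-set property of Poisson processes [28].

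## 4 Bayesian Optimistic Optimization with a Random Prior

We first show what goes wrong with the uniform prior. We then give the algorithm and its guarantees, with proofs in the appendix.

### 4.1 BOO with the Uniform Prior

Consider a seller who posts one of the prices $p_a=1-a/(2N)$, $a\in[N]$. In model $i$, the buyer accepts exactly when $a\ge i$. The reward is the price if it is accepted, and zero otherwise.

**Proposition 4.1 (Failure of the uniform prior).** *This class has $\mathrm{BR}(t)\le\sqrt{t\log N}$, and its decoupling coefficient is at most $2$ at every model. In model $N$, BOO with the uniform prior and any positive scaling parameters has regret at least $\frac12\min\{K,N-1\}$. The same holds for OFU over the models consistent with the data.*

With $N=K+1$, the regret is linear although $\log N$ is small. The maximizer is always unique, so random tie-breaking does not help.

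### 4.2 The Random Prior

**Algorithm 1** BOO with a random prior

1. Draw independent $U_M\sim\mathrm{Exp}(1)$ for $M\in\mathcal M$, and set $\rho(M)\propto U_M^{-4\ell}$.
2. For each episode $k=1,\dots,K$:
   - If $k>1$ and $J_k(M_{k-1})\ge\max_MJ_k(M)-4\ell\lambda$, set $M_k=M_{k-1}$.
   - Otherwise, set $M_k=\arg\max_MJ_k(M)$.
   - Execute $\pi_{M_k}$.

After the first line, the algorithm is deterministic. We call the rule that retains a near-maximizer the *warm start*.

For a fixed data set, the maximizer of (1) is a sample from a tempered, value-tilted posterior. This observation does not apply to the algorithm's own data, which depend on $U$. A model is selected because its prior weight is unusually large, and it keeps that weight afterwards.

### 4.3 Capacity

For a nonempty $B\subseteq\mathcal M$, define
$$\mathrm{cap}(B)=\Big(\min_{\mu:\ \mu(B)=1}I(\mu)\Big)^{-1}\in[1,\infty],\qquad\mathrm{cap}(\emptyset)=0 .$$
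Informally, this is how long policies drawn from a distribution on $B$ can be executed before a typical model from that distribution is refuted. The order of the models plays no role. Our central result bounds the time that Algorithm 1 spends in $B$ by its capacity. For later use, we allow any function in place of $v$.

**Theorem 4.2 (Capacity bound).** *Run Algorithm 1 with a fixed function $\varphi:\mathcal M\to\mathbb R$ in place of $v$ in (1), and put $\xi=12\ell L\lambda$. Fix $B\subseteq\mathcal M$ and $x\ge0$ such that $\varphi\le\varphi(M^*)+x$ on $B$. With probability at least $1-10K^3e^{-\ell}$:*

*(i) $\varphi(M_k)\ge\varphi(M^*)-\xi$ for all $k\le K$;*

*(ii) $\#\{k\le K:M_k\in B\}\lesssim\ell^3L\,(1+x/\xi)\,\mathrm{cap}(B)$.*

The sets that matter for regret are $B_\epsilon=\{M:e(M)\ge\epsilon\}$. If one of them has large capacity, PSRL fails for some prior.

**Lemma 4.3 (Capacity and posterior sampling).** *Let $\epsilon\in(0,1]$ and let $t\ge1$ be an integer. If $\mathrm{cap}(B_\epsilon)\ge\max\{128/\epsilon^2,\,2^{14}t\}$, then $\mathrm{BR}(t)\ge\epsilon t/8$.*

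### 4.4 BOO Regret

**Assumption 1.** The number $\Gamma\ge1$ satisfies at least one of the following:

(a) $\mathrm{BR}(t)\le\sqrt{\Gamma t}$ for all $t\le K$;

(b) the decoupling coefficient at $M^*$ is at most $\Gamma$.

**Theorem 4.4 (Optimism matches posterior sampling).** *Under Assumption 1, Algorithm 1 with $\lambda=\ell\sqrt{\Gamma/(LK)}$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim\ell^2\sqrt{\Gamma K(\log N+\ell)} .$$

Under (b), this matches the rate of feel-good Thompson sampling up to powers of $\ell$. On the class of Proposition 4.1, the regret falls from linear to $\tilde O(\sqrt{K\log N})$.

**A deterministic algorithm.** Suppose Assumption 1 holds at every model, and apply the theorem with $\delta/N$. The sum over $M^*$ of the failure probabilities given $U$ has mean at most $\delta$. Hence one fixed prior gives regret $\lesssim\sqrt{\Gamma K}\log^{5/2}(12NK/\delta)$, with probability $1-\delta$, at each model of the class.

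**Infinite classes.** Let $\mathcal M$ be a $\delta/K$-net of a larger class in the distance $\sup_\pi\mathrm{TV}(P_M^\pi,P_{M'}^\pi)$. Condition (a) for the larger class passes to the net. Coupling the environment with its nearest net point adds at most $\delta$ to the failure probability and $2\delta$ to the regret. So the theorem holds with $N$ a covering number.

## 5 Instance-Dependent Scaling

Wu et al. [1] suggest that $\lambda$ should be the value uncertainty divided by the variation of the log-posterior density. We implement this suggestion by maintaining an upper bound $u$ on $v(M^*)$ with accuracy of order $\xi$. We halve $\xi$ once the observed rewards confirm the optimistic values.

**Algorithm 2** BOO with adaptive scaling

Start with $u=\xi=1$, and repeat the following phase until $K$ episodes have been played.

1. Start Algorithm 1 with a new prior, an empty history, $\varphi=\min\{v,u\}$ and $\lambda=\xi/(12\ell L)$.
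2. After $n$ episodes of the phase, let $\bar\varphi$ be the average of $\varphi(M_k)$ and $\bar Z$ the average total reward. End the phase at the first $n\ge\ell/\xi^2$ with $\bar\varphi-\bar Z\le3\xi$.
3. Set $u\leftarrow\bar\varphi+\xi$, and then $\xi\leftarrow\xi/2$.

There are $O(\ell)$ phases. Let $\gamma$ be the smallest positive value of $\Delta$, with $\gamma=1$ if there is none. Define the instance-dependent quantity
$$\Phi(\epsilon)=\sup_{\epsilon\le x\le1}x\,\mathrm{cap}(B_x).$$

**Theorem 5.1 (Adaptive scaling).** *With probability at least $1-\delta$, for every power of two $\epsilon\in[1/K,1]$, Algorithm 2 satisfies*
$$\mathrm{Regret}(K)\lesssim\epsilon K\,\mathbb 1\{2\epsilon>\gamma\}+\ell/\epsilon+\ell^5L\,\Phi(\epsilon).\tag{2}$$
*On the same event, with no assumption on the class,*
$$\mathrm{Regret}(K)\lesssim\ell^5L\,\big(\mathrm{BR}(K)+\sqrt K\big),\tag{3}$$
*and for every $\Gamma$ satisfying Assumption 1,*
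$$\mathrm{Regret}(K)\lesssim\min\big\{\ell^{5/2}\sqrt{\Gamma LK},\ \ell^5\,\Gamma L/\gamma\big\}.\tag{4}$$

The algorithm is given none of $\Gamma$, $\gamma$ and $\mathrm{BR}$.

## 6 Conclusion

The dependence of optimism on the eluder dimension can be removed by a random prior and a warm start. BOO then inherits the worst-prior guarantees of posterior sampling in frequentist form, and its scaling parameter can be learned from the data.

These results are statistical, and do not make (1) easier to maximize. They also pay for $\log N$, which a Bayesian bound for PSRL need not contain. It remains open whether the warm start is necessary, and whether a prior with a short description can replace the $N$ independent weights.

# Appendix

## A Properties of the Capacity

The affinity of two laws is $\int\sqrt{\mathrm dP\,\mathrm dQ}$. We use the standard fact that affinity at least $1-x$ implies $\mathrm{TV}(P,Q)\le\sqrt{2x}$.

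### A.1 Proof of Proposition 4.1

Model $i$ has optimal action $i$ and value $p_i$, which decreases in $i$. All likelihoods are $0$ or $1$. In model $N$, both optimistic algorithms therefore select $1,2,\dots,N-1$ in order, and lose $p_N=1/2$ each time.

For the decoupling coefficient, let the true model be $i^*$ and let $q=\mu\{i<i^*\}$. We have $e(i)\le\mathbb 1\{i<i^*\}$, and $D(i,j)=1$ for $i\le j<i^*$. Thus $\mathbb E_\mu e\le q$ and $I(\mu)\ge q^2/2$.

For PSRL, let $F$ be the distribution function of the current posterior, and let $j,j'$ be independent posterior draws. The true and sampled models have the same conditional law, so the conditional expected regret equals the expected overestimate. It is therefore at most $\mathbb E[1-F(j)]$. Moreover,
$$\big(\mathbb E[1-F(j)]\big)^2\le2\,\mathbb E\big[(1-F(j))\mathbb 1\{j'\le j\}\big]=2\,\mathbb E\big[F(j)(1-F(j))\big].$$
The right side is at most the expected binary entropy of $F(j)$, which is the information gained in the episode. The gains sum to at most $\log N$ in expectation. Cauchy–Schwarz gives $\mathrm{BR}(t)\le\sqrt{t\log N}$, as in [6]. ∎

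### A.2 Proof of Lemma 4.3

Let $\kappa=\mathrm{cap}(B_\epsilon)$, and let $\mu$ minimize $I$ on $B_\epsilon$. The partial derivatives of $I$ agree on the support of $\mu$, and their $\mu$-average is $2I(\mu)$. Since $D\ge0$,
$$\mathbb E_{M\sim\mu}D(M,M')\le2/\kappa\qquad\text{for all }M'\in\operatorname{supp}\mu.\tag{5}$$

Draw $M\sim\mu$ and run PSRL with prior $\mu$. If the posterior is undefined, let it select any model in the support. Consider three laws.

- Under $P$, episodes are generated by $M$.
- Under $Q$, episodes are generated by $M^*$.
- Under $P'$, episode $k$ is generated by $M$ if $\sum_{i\le k}D(M,M_i)\le2^{-9}$, and by $M^*$ otherwise.

The affinity of $P'$ and $Q$ is at least $1-2^{-9}$. Indeed, backward induction shows that with remaining budget $x$ the conditional affinity is at least $1-x$, because $(1-D)(1-(x-D))\ge1-x$ for $0\le D\le x$. Hence $\mathrm{TV}(P',Q)\le1/16$.

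Fix $k\le t$. Let $E$ be the event that $\sum_{i\le k}D(M,M_i)>2^{-9}$ or $D(M,M_k)>\epsilon^2/8$. Under $Q$, the selections are independent of $M$. So (5) and Markov's inequality give
$$Q(E)\le\frac{2^{10}t}{\kappa}+\frac{16}{\kappa\epsilon^2}\le\frac3{16}.$$
The laws $P$ and $P'$ agree until the budget is exceeded, so $P(E)=P'(E)\le1/4$.

Under $P$, the models $M$ and $M_k$ are conditionally i.i.d. given the history, so $P(v(M)\ge v(M_k))\ge1/2$. With probability at least $1/4$, this inequality holds and $E$ fails. In that case,
$$v(M)-V^{\pi_{M_k},M}\ge e(M_k)-\sqrt{2D(M,M_k)}\ge\epsilon/2 .$$
Regret is nonnegative, so each of the $t$ episodes contributes at least $\epsilon/8$. ∎

### A.3 Two Counting Lemmas

Fix a nonempty $B$ with $\kappa=\mathrm{cap}(B)<\infty$. For $M'\in B$ and $M\in\mathcal M$, put
$$T(M')=1/D(M',M'),\qquad\tilde D(M,M')=\min\{D(M,M'),\,D(M',M')\}.$$
Thus $T(M')$ is the time scale on which $M'$ is refuted by its own policy. Point masses show that $1\le T\le\kappa$ on $B$. For a nonnegative measure $\nu$ on $B$, write $\tilde D\nu(M)=\sum_{M'}\tilde D(M,M')\nu(M')$.

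**Lemma A.1 (Truncation).** *If $A>0$ and $\tilde D\nu\le A$ on the support of $\nu$, then $\nu(B)\le8A\kappa$.*

*Proof.* Independently for each $M$, take a Poisson number of copies of $M$ with mean $\nu(M)/(2AT(M))$. Give each copy weight $T(M)$. Retain a copy of $M$ if the sum of $T(M')\tilde D(M,M')$ over all other copies is below $1$.

Seen from a given copy, the other copies have the original Poisson law (the Mecke formula). The sum therefore has mean at most $1/2$, and the copy is retained with probability at least $1/2$. So some outcome has total retained weight $S\ge\nu(B)/(4A)$.

For a retained copy, every term of its sum is below $1$, which forces $\tilde D=D$ in that term. Adding its own term $T(M)D(M,M)=1$ gives $\sum_{\text{retained }M'}T(M')D(M,M')\le2$. The normalized retained weights thus form a distribution $\mu$ with $I(\mu)\le2/S$. Hence $S\le2\kappa$. ∎

The next lemma says that a bound on *past* evidence controls all mass except that of last appearances.

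**Lemma A.2 (Models that return).** *Let $\alpha_1,\dots,\alpha_W$ be nonnegative measures on $B$. Let $\mathrm{last}(M)$ be the largest $r$ with $\alpha_r(M)>0$, or $0$ if there is none. Suppose that*
$$\sum_{t=r}^{r'-1}\tilde D\alpha_t(M)\le A(r'-r)\qquad\text{whenever }r<r'\text{ and }\alpha_{r'}(M)>0.$$
*Then $\sum_M\sum_{t<\mathrm{last}(M)}\alpha_t(M)\le16A\kappa W\lceil\log_2W\rceil$.*

*Proof.* Pad the sequence with zero measures to length $2^p$, where $p=\lceil\log_2W\rceil$. Consider a dyadic block $J$ with halves $J^-$ and $J^+$. Let $\nu_J$ be $\sum_{t\in J^-}\alpha_t$, restricted to the models with $\mathrm{last}(M)\in J^+$.

The hypothesis with $r=\min J$ and $r'=\mathrm{last}(M)$ gives $\tilde D\nu_J\le A|J|$ on the support of $\nu_J$. By Lemma A.1, $\nu_J(B)\le8A|J|\kappa$. Every pair $t<\mathrm{last}(M)$ is separated by the halves of exactly one block, and $\sum_J|J|=p2^p\le2pW$. ∎

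## B Proof of the Capacity Bound

The proof tracks what the run reveals about the variables $U_M$. For each model it reveals a lower bound on $U_M$, which we call the exposure. Exposure predicts which models get selected, and hence what evidence is collected. We apply Lemma A.2 first to the exposure and then to the episodes themselves.

Put $z=L+x/(4\ell\lambda)=L(1+3x/\xi)$. Part (i) will use only event (9) below. For part (ii), we may assume that $B$ is nonempty, $\kappa=\mathrm{cap}(B)<\infty$ and $z\le K$, since otherwise it is trivial.

### B.1 Exposure

Give each model $M$ an independent sequence $\omega_M$ of i.i.d. episodes with law $P_{M^*}^{\pi_M}$. Whenever $M$ is selected, the agent observes the next unused entry of $\omega_M$. This does not change the law of the run.

Let $\mathrm{LR}_k(M)=\Pr(\mathcal H_k\mid M)/\Pr(\mathcal H_k\mid M^*)$, and define
$$s_k(M)=\frac{\varphi(M)-\varphi(M^*)}{4\ell\lambda}+\frac{\log\mathrm{LR}_k(M)}{4\ell},\qquad y_k(M)=s_k(M)-\log U_M .$$
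Up to a term independent of $M$, the score $y_k$ equals $J_k/(4\ell\lambda)$. Scores may be $-\infty$. We always read $s_k-s_j$ as the log-likelihood ratio of episodes $j,\dots,k-1$, divided by $4\ell$. Set
$$\theta_1=\max_My_1(M),\qquad\theta_k=\max\Big\{\max_My_k(M),\ y_k(M_{k-1})+1\Big\}.$$
The selection rule gives
$$\max_My_k(M)\le\theta_k\le y_k(M_k)+1,\tag{6}$$
and $\theta_k=y_k(M_k)$ if $k=1$ or the model changes in episode $k$. Finally, define
$$w_k(M)=e^{s_k(M)-\theta_k},\qquad a_k(M)=\max_{j\le k}w_j(M),\qquad c_k(M)=a_k(M)-a_{k-1}(M),$$
with $a_0=0$. We call $a_k(M)$ the *exposure* of $M$.

Let $\mathcal V_k=\{M_1,\dots,M_k\}$. By (6), $a_k(M)\le U_M$, with equality for $M\in\mathcal V_k$. Let $\mathcal G_k$ be generated by $\mathcal V_k$ and $(U_M,\omega_M)_{M\in\mathcal V_k}$, with $\mathcal G_0$ trivial.

**Lemma B.1 (Unselected models).** *The $\mathcal G_k$ form a filtration, and $(M_j,s_j,\theta_j)_{j\le k}$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the pairs $(U_M-a_k(M),\omega_M)$ for $M\notin\mathcal V_k$ are independent and have the original laws of $(U_M,\omega_M)$.*

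*Proof.* Fix a nonempty $R\subseteq\mathcal M$, and run the algorithm with all maxima restricted to $R$. This run depends only on $(U_M,\omega_M)_{M\in R}$. It defines exposures $a_k^R(M)$ for all $M\in\mathcal M$. If all scores in $R$ become $-\infty$, set these exposures to $\infty$. Let $E_R$ be the event that the restricted run selects all of $R$ within $k$ episodes.

If $\mathcal V_k=R$, the full and restricted runs agree through episode $k$. Then $E_R$ holds, and $U_M\ge a_k^R(M)$ for $M\notin R$. Conversely, suppose $E_R$ holds and these inequalities are strict. Then every score outside $R$ stays strictly below the restricted $\theta_j$, and the runs agree by induction. Equality has probability zero. So, up to a null set,
$$\{\mathcal V_k=R\}=E_R\cap\bigcap_{M\notin R}\{U_M>a_k^R(M)\}.$$
The restricted run reconstructs the past, which proves the measurability claims. Independence and the memorylessness of the exponential law prove the rest. ∎

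We record three consequences. First, $\mathbb E[U_M\mid\mathcal G_k]=a_k(M)+\mathbb 1\{M\notin\mathcal V_k\}$, so
$$\mathbb E\sum_Mw_k(M)\le\mathbb E\sum_Ma_k(M)=\mathbb E|\mathcal V_k|\le K.\tag{7}$$

Second, for $M\notin\mathcal V_k$ with $w_k(M)>0$, the conditional mean of $(w_k(M)/U_M)^2$ is at most $w_k(M)^2\int_0^\infty(a_k(M)+u)^{-2}\mathrm du\le w_k(M)$. For $M\in\mathcal V_k$, this ratio is at most $1$. Hence
$$\mathbb E\sum_Me^{2(y_k(M)-\theta_k)}\le2K.\tag{8}$$

Third, let $g_M$ be a positive bounded function of $\omega_M$, with mean $\bar g_M$. Then
$$\Lambda_k=\prod_{M\in\mathcal V_k}g_M\cdot\exp\Big(\sum_M(1-\bar g_M)a_k(M)\Big)$$
is a $\mathcal G_k$-martingale with $\Lambda_0=1$. Indeed, it equals $\mathbb E[\prod_Mg_Me^{(1-\bar g_M)U_M}\mid\mathcal G_k]$, by Lemma B.1 and the identity $\mathbb Ee^{(1-\bar g)U}=1/\bar g$.

### B.2 Concentration

For $j\le k\le K$ and $M\in\mathcal M$, define
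$$D_{jk}(M)=\sum_{i=j}^{k-1}D(M,M_i),\qquad G_{jk}(M)=\sum_{M'\in B}\big(a_k(M')-a_j(M')\big)\,T(M')\,\tilde D(M,M').$$
The first is the evidence collected against $M$. The second is the evidence predicted by the growth of exposure. Also put
$$X_{jk}(M)=\ell\,\big(s_k(M)-s_j(M)\big)+G_{jk}(M)/128 .$$

**Lemma B.2 (Good event).** *With probability at least $1-10K^3e^{-\ell}$, the following hold for all $M$ and all $j\le k\le K$:*
$$\mathrm{LR}_k(M)\le e^L,\qquad U_M>e^{-L},\qquad U_{M^*}\le\ell,\tag{9}$$
$$\sum_{M'}c_k(M')\le2\ell,\tag{10}$$
$$\sum_{M'\in B\cap\mathcal V_K}T(M')\le2\sum_{M'\in B}T(M')a_K(M')+2\ell\kappa,\tag{11}$$
$$2\ell\,\big(y_k(M)-\theta_j\big)+D_{jk}(M)\le\ell,\tag{12}$$
$$\sum_{M'}w_j(M')\,e^{X_{jk}(M')}\le e^\ell.\tag{13}$$

*Proof.* **Events (9)–(11).** By Ville's inequality and union bounds, (9) fails with probability at most $3e^{-\ell}$.

For (10), take $g_M=1/2$. At most one model is new in an episode, so $\Lambda_k/\Lambda_{k-1}\ge\frac12\exp(\frac12\sum_Mc_k(M))$. The failure probability is at most $2Ke^{-\ell}$.

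For (11), take $g_M=1+T(M)/\kappa$ on $B$ and $g_M=1$ elsewhere. Since $\log(1+t)\ge t/2$ on $[0,1]$, inequality (11) holds when $\Lambda_K\le e^\ell$. This fails with probability at most $e^{-\ell}$.

**Event (12).** Let $\mathcal F_j$ be generated by all the $U_M$ and by $\mathcal H_j$. Put
$$Y_{jk}(M)=\exp\big(2\ell(s_k(M)-s_j(M))+D_{jk}(M)\big).$$
The square root of the likelihood ratio of episode $i$ has conditional mean $1-D(M,M_i)\le e^{-D(M,M_i)}$. Therefore $\mathbb E[Y_{jk}(M)\mid\mathcal F_j]\le1$. By (6) and (8),
$$\mathbb E\sum_Me^{2\ell(y_j(M)-\theta_j)}\,Y_{jk}(M)\le2K .$$
Markov's inequality and a union bound over $(j,k)$ show that (12) fails with probability at most $2K^3e^{-\ell}$. No union bound over models is needed.

**Event (13).** We first show that a newly selected model is likely to be kept for a long time. For $M'\in B$, let $\sigma(M')$ be the first $n$ at which the likelihood ratio of $M'$ to $M^*$, on the first $n$ entries of $\omega_{M'}$, is at most $1/4$.

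Let $q=\Pr(\sigma(M')\le n)$. If the entries were generated by $M'$, this event would have probability at most $q/4$. Data processing for the Hellinger distance gives
$$\tfrac12\big(\sqrt q-\sqrt{q/4}\big)^2\le1-(1-D(M',M'))^n\le n/T(M').$$
Thus $q\le8n/T(M')$. So the indicator $\chi(M')=\mathbb 1\{\sigma(M')>T(M')/16\}$, a function of $\omega_{M'}$, has mean at least $1/2$.

Assume (12). Suppose $M'$ is first selected in episode $i$ and is first replaced in episode $i'\le K$. Then
$$y_{i'}(M')+1<\max_My_{i'}(M)\le\theta_i+\tfrac12=y_i(M')+\tfrac12 .$$
Its likelihood ratio over these episodes is thus below $e^{-2\ell}<1/4$, so $i'-i\ge\sigma(M')$. This is where the warm start is needed.

Now fix $M,j,k$, and put $f(M')=T(M')\tilde D(M,M')\in[0,1]$. All but at most one of the models in $\mathcal V_k\setminus\mathcal V_j$ complete their first run of consecutive episodes within $j,\dots,k-1$. Hence, on (12),
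$$16D_{jk}(M)+1\ge\sum_{M'\in B\cap(\mathcal V_k\setminus\mathcal V_j)}\chi(M')f(M').$$
Take $g_{M'}=e^{-\chi(M')f(M')/16}$ on $B$ and $g_{M'}=1$ elsewhere. Then $1-\bar g_{M'}\ge f(M')/64$ on $B$. So, on (12),
$$\Lambda_k/\Lambda_j\ge\exp\big(-D_{jk}(M)-\tfrac1{16}+G_{jk}(M)/64\big).$$
It follows that
$$e^{X_{jk}(M)}\le e^{1/32}\sqrt{Y_{jk}(M)\,\Lambda_k/\Lambda_j}\le Y_{jk}(M)+\Lambda_k/\Lambda_j .$$

The weight $w_j(M)$ is measurable for both $\mathcal F_j$ and $\mathcal G_j$. Multiplying by it, summing over $M$ and using (7), we get
$$\mathbb E\Big[\mathbb 1\{(12)\text{ holds}\}\sum_Mw_j(M)e^{X_{jk}(M)}\Big]\le2K .$$
So the probability that (12) holds and (13) fails is at most $2K^3e^{-\ell}$.

The failure probabilities sum to at most $(4+2K+4K^3)e^{-\ell}\le10K^3e^{-\ell}$. ∎

### B.3 Proof of Theorem 4.2

Work on the event of Lemma B.2. The rest of the argument is deterministic.

**Step 1: optimism.** By (6) and (9), $\theta_k\ge y_k(M^*)\ge-\log\ell$. Hence $y_k(M_k)\ge-1-\log\ell\ge-L$. Also by (9),
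$$y_k(M_k)\le\frac{\varphi(M_k)-\varphi(M^*)}{4\ell\lambda}+2L .$$
These two inequalities prove (i).

**Step 2: windows.** Let $m_k=\min_{j\le k}\theta_j$. Call episode $k$ *early* if $m_k>2z$. For $M\in B$ we have $s_k(M)\le z-L+L/8$, so $w_k(M)<e^{-L-1}$ in early episodes. The total exposure of $B$ in early episodes is therefore at most $1$. No model of $B$ is played early, because $w_k(M_k)\ge U_{M_k}/e>e^{-L-1}$.

For $r\ge1$, *window* $r$ consists of the episodes with $2z-r<m_k\le2z-r+1$. Windows are intervals, possibly empty. Since $m_k\ge-\log\ell$, the first $W=\lfloor3z\rfloor$ windows contain all episodes that are not early. Note that $\log W\lesssim\ell$.

The first episode $j$ of window $r$ has $\theta_j=m_j$. So for any episode $k$ in a window $r'\ge r$,
$$\theta_j-\theta_k\le r'-r+1.\tag{14}$$

**Step 3: regular increments.** Call a pair $(M,k)$ *regular* if $X_{jk}(M)\le4\ell+2(\theta_j-\theta_k)_+$ for all $j\le k$. If this fails for some $j$, then, since $\ell\ge2$,
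$$w_k(M)\le w_j(M)\,e^{X_{jk}(M)/\ell+\theta_j-\theta_k}\le w_j(M)\,e^{X_{jk}(M)}e^{-2\ell}.$$
We have $c_k\le w_k$. So by (13), the increments $c_k(M)$ of all irregular pairs sum to at most $K^2e^{-\ell}\le1$.

Suppose $(M,k)$ is regular and $c_k(M)>0$. Then $w_k(M)=a_k(M)\ge w_j(M)$ for all $j\le k$, so $s_k(M)-s_j(M)\ge\theta_k-\theta_j$. Combining this with regularity gives the first inequality below. Regularity and $G_{jk}\ge0$ give the second.
$$G_{jk}(M)\le128\,\ell\,\big(4+2(\theta_j-\theta_k)_+\big),\qquad a_k(M)\le e^{4+2(\theta_j-\theta_k)_+}\,a_j(M).\tag{15}$$

**Step 4: total exposure.** For $M\in B$, call the increment $c_k(M)$ *exceptional* if $k$ is early, if $k$ is the first episode of a window, or if $(M,k)$ is irregular. By Steps 2 and 3 and by (10), exceptional increments sum to at most $2+2\ell W$. Weighted by $T\le\kappa$, they sum to $\lesssim\ell z\kappa$.

Let $\alpha_r(M)$ be $T(M)$ times the sum of the non-exceptional increments of $M$ in window $r$. We check the hypothesis of Lemma A.2. Let $r<r'$ and $\alpha_{r'}(M)>0$. Choose $k$ in window $r'$ with $(M,k)$ regular and $c_k(M)>0$. If windows $r,\dots,r'-1$ are all empty, there is nothing to check. Otherwise let $j$ be their first episode. By (14) and (15),
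$$\sum_{t=r}^{r'-1}\tilde D\alpha_t(M)\le G_{jk}(M)\le1024\,\ell\,(r'-r).$$
Lemma A.2 gives $\sum_M\sum_{t<\mathrm{last}(M)}\alpha_t(M)\lesssim\ell^2z\kappa$.

It remains to bound $\alpha_r(M)$ for $r=\mathrm{last}(M)\ge1$. Let $j$ be the first episode of this window, and $k$ the last one contributing to $\alpha_r(M)$. By (14) and (15),
$$\alpha_r(M)\le T(M)a_k(M)\le e^6\,T(M)a_j(M).$$
The exposure $a_j(M)$ consists of exceptional increments and of increments from earlier windows. Both have already been bounded. Therefore $\sum_{M\in B}T(M)a_K(M)\lesssim\ell^2z\kappa$, and (11) yields
$$\sum_{M\in B\cap\mathcal V_K}T(M)\lesssim\ell^2z\kappa.\tag{16}$$

**Step 5: episodes.** For $M\in B$, let $\beta_r(M)$ count the episodes of window $r$ in which $M$ is played. By (6) and (12),
$$D_{jk}(M_k)\le\ell\,\big(3+2(\theta_j-\theta_k)\big).\tag{17}$$
Choose $j$ as in Step 4, and let $k$ be an episode of window $r'$ in which $M$ is played. Then (14), (17) and $\tilde D\le D$ show that $(\beta_r)$ satisfies the hypothesis of Lemma A.2 with $A=7\ell$. So the number of plays of models in $B$ before their respective last windows is $\lesssim\ell^2z\kappa$.

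Within a single window, (14) and (17) give $(\beta_r(M)-1)D(M,M)\le5\ell$, so $\beta_r(M)\le6\ell\,T(M)$. By (16), the number of plays in last windows is $\lesssim\ell^3z\kappa$. Since $z=L(1+3x/\xi)$, this proves (ii). ∎

## C Bounding the BOO Regret

Assumption 1 implies
$$\mathrm{cap}(B_\epsilon)\le2^{21}\,\Gamma/\epsilon^2\qquad\text{for }9\sqrt{\Gamma/K}\le\epsilon\le1.\tag{18}$$
Under (b), every $\mu$ on $B_\epsilon$ has $I(\mu)\ge\epsilon^2/\Gamma$. Under (a), take $t=\lfloor64\Gamma/\epsilon^2\rfloor+1\le65\Gamma/\epsilon^2\le K$. Then $\mathrm{BR}(t)\le\sqrt{\Gamma t}<\epsilon t/8$, and Lemma 4.3 gives (18).

### C.1 Proof of Theorem 4.4

Here $\xi=12\ell^2\sqrt{\Gamma L/K}$, and we may assume $\xi<1$. For integers $i\ge0$ with $2^i\xi\le1$, let
$$C_i=\{M:2^i\xi\le e(M)<2^{i+1}\xi\}.$$
There are at most $\min\{\ell,K\}$ such sets. On $C_i$ we have $v(M)-v(M^*)=e(M)-\Delta(M)\le2^{i+1}\xi$.

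Apply Theorem 4.2 to each $C_i$, with $\varphi=v$ and $x=2^{i+1}\xi$. The total failure probability is at most $\delta$. Part (i) gives $\Delta(M_k)\le e(M_k)+\xi$. Capacity is monotone under inclusion, so part (ii) and (18) give
$$\mathrm{Regret}(K)\lesssim\xi K+\sum_i2^i\xi\cdot\ell^3L2^i\cdot\frac{\Gamma}{4^i\xi^2}\lesssim\xi K+\frac{\ell^4L\Gamma}{\xi}\lesssim\ell^2\sqrt{\Gamma LK}.\qquad∎$$

### C.2 Proof of Theorem 5.1

**The invariant.** We show that every phase starts with
$$v(M^*)\le u\le v(M^*)+10\xi.\tag{19}$$
This holds initially. Given (19), we have $\varphi(M^*)=v(M^*)$ and $\varphi\le\varphi(M^*)+10\xi$.

Condition on the past, and view the phase as the start of a $K$-episode run of Algorithm 1. Apply Theorem 4.2 to $B_\eta$ for every power of two $\eta\in[1/K,1]$. Within the phase, this gives
$$\varphi(M_k)\ge v(M^*)-\xi,\qquad\#\{k:e(M_k)\ge\eta\}\lesssim\ell^3L\,\mathrm{cap}(B_\eta).\tag{20}$$
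By the Azuma–Hoeffding inequality, $\bar Z$ is within $\xi$ of the average of $V^{\pi_{M_k},M^*}$ whenever $n\ge\ell/\xi^2$. Over all phases and scales, these statements fail with probability at most $10K^5e^{-\ell}+2K^2e^{-2\ell}\le\delta$.

When the phase ends, $v(M^*)-\xi\le\bar\varphi\le\bar Z+3\xi\le v(M^*)+4\xi$. The update therefore preserves (19).

**Proof of (2).** Fix $\epsilon$. Within a phase, let $S(\eta)=\sum_ke(M_k)\mathbb 1\{e(M_k)\ge\eta\}$. Summing (20) over scales gives $S(\epsilon)\lesssim\ell^4L\Phi(\epsilon)$. Since $\varphi\le v$, (20) also gives $\Delta(M_k)\le e(M_k)+\xi$.

Suppose first that $\xi<\epsilon$. Episodes with $e(M_k)<\epsilon$ have regret below $2\epsilon$, and hence zero regret if $2\epsilon\le\gamma$. The other episodes contribute at most $2S(\epsilon)$.

Now suppose that $\xi\ge\epsilon$, and that the phase has $n$ episodes. Its regret is at most $2\xi n+S(\xi)$. If $n-1\ge\ell/\xi^2$, the stopping test failed after $n-1$ episodes. The average overestimate then exceeded $2\xi$, so $S(\xi)\ge\xi(n-1)$. In either case $\xi n\le2\ell/\xi+S(\xi)$, and the regret of the phase is $\lesssim\ell/\xi+S(\epsilon)$.

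A completed phase has $\ell/\xi^2\le K$, so there are $O(\ell)$ phases. Summing over them proves (2).

**Proof of (3).** Let $\epsilon_0=9\,\mathrm{BR}(K)/K+K^{-1/2}$. If $\epsilon_0>1$, the bound is trivial. Otherwise take the least power of two $\epsilon\ge\epsilon_0$.

For $x\in[\epsilon,1]$, put $t=\lfloor8\,\mathrm{BR}(K)/x\rfloor+1\le K$. Then $\mathrm{BR}(t)\le\mathrm{BR}(K)<xt/8$. Lemma 4.3 gives
$$x\,\mathrm{cap}(B_x)\le\max\{128/x,\ 2^{14}xt\}\lesssim\sqrt K+\mathrm{BR}(K).$$
Substituting into (2) proves (3).

**Proof of (4).** By (18), $\Phi(\epsilon)\lesssim\Gamma/\epsilon$ for $\epsilon\ge9\sqrt{\Gamma/K}$. For the first bound, take the least power of two $\epsilon\ge9\ell^{5/2}\sqrt{\Gamma L/K}$. If it exceeds $1$, the bound is trivial.

For the second bound, if $\gamma\ge36\sqrt{\Gamma/K}$, take the power of two $\epsilon\in(\gamma/4,\gamma/2]$. If $\gamma$ is smaller, the first bound already implies the second. ∎
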